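# A Short Proof of Termination and Optimality for Least Expected Time Path Algorithms in Stochastic, Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

*Miller-Hooks and Mahmassani (2000) gave two label-correcting algorithms for networks with random, time-varying travel times. This paper gives short correctness proofs in their model: discrete departure times, independent travel times of at least one time step, no waiting, and stationary distributions after a peak period. The main result is that their EV algorithm stops and returns exactly the nondominated vectors of expected travel times, each with a path attaining it. It therefore finds an a priori least expected time path for every origin and departure time. Termination and optimality both follow in a few lines from one invariant, for any scanning order and any treatment of ties. The same invariant and a finiteness lemma show that their ELB algorithm stops with lower bounds on these times and with an optimal time-adaptive strategy. The results extend to nonnegative costs, provided that the EV algorithm rejects ties when an expected arc cost can be zero.*

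A vehicle crossing a congested network meets travel times that are uncertain and that change during the trip. A delay on one arc then alters the distributions met on all later arcs. HALL (1986) showed that ordinary shortest path methods can miss the least expected time (LET) path in such a network, and that a driver who chooses arcs en route can do better than on any fixed path.

MILLER-HOOKS and MAHMASSANI (2000), hereafter MM, gave an algorithm for each kind of driver. Their expected value (EV) algorithm finds paths chosen in advance. Their expected lower bound (ELB) algorithm bounds the expected times of these paths and solves the time-adaptive problem. The central result, Propositions 2 and 3 of MM, is that the EV algorithm stops with the nondominated solutions. Their analysis starts from a principle of optimality for nondominated paths, whose proof is deferred to MILLER-HOOKS (1997). It then treats optimality and termination by separate arguments by contradiction.

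Several other works are close to this one. CORLEY and MOON (1985) gave a label-correcting method for vector weights. MARICA, THIELEN, and WITTMANN (2026) adapt its analysis to order-preserving objectives on temporal graphs, by induction over synchronous rounds. PARMENTIER and MEUNIER (2014) prove termination of a stochastic labeling algorithm by comparing long paths with one reference path, and PARMENTIER (2015) treats weights in ordered monoids. HUANG and GAO (2012) observed, for dependent travel times, that a nondominated path can have a dominated subpath, and introduced "pure" paths in response. PRETOLANI (2000) solved the time-adaptive problem by a different and faster method based on hypergraphs.

In this paper, the central result of MM is derived from one observation: once a vector has been offered to a node, that node always holds a label at least as small. The induction on the number of arcs is classical, and the comparison with a reference path is the device of Parmentier and Meunier. The contribution is to obtain both termination and optimality directly from this observation, with no principle of optimality, no rounds, and no analysis of cycles. The results of MM on the ELB algorithm (their Propositions 5–8) are also proved, with a sharper operation count. No result from the literature is assumed.

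One point of interpretation is needed. The "nondominated solutions" must be understood as vectors of expected times, each attained by a returned path. The EV algorithm does not always list every path attaining such a vector, as Appendix A shows.

Section 1 contains the main proof, and Section 2 treats the ELB algorithm. Section 3 compares the argument with earlier ones, and Section 4 concludes. Appendix B covers an optional pruning rule suggested by MM.

## 1. A PRIORI LEAST EXPECTED TIME PATHS

THIS SECTION STATES the model and the EV algorithm, and then proves the main result.

### 1.1 Problem Definition and Notation

Consider a directed graph with $v$ nodes, $m$ arcs, and a destination $N$. Paths may repeat nodes, and they end on first reaching $N$. We therefore delete the arcs leaving $N$ and the nodes from which $N$ cannot be reached. Let $o$ be the empty path at $N$, let $aP$ be the arc $a$ followed by the path $P$, and let $|P|$ be the number of arcs of $P$.

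Time is measured in steps, and the clock takes values in $\mathcal S=\{0,1,\dots,I\}$, where $I\ge1$. The reading $I$ stands for the whole stationary period. A vehicle entering arc $a$ at reading $t$ draws a travel time $\tau\ge1$, independently of the past, from a finitely supported distribution determined by $(a,t)$. It enters its next arc, without waiting, at reading $\min\{I,\lfloor t+\tau\rfloor\}$. These are the conventions of MM (Section 1.1 and footnotes 3 and 4).

The *cost* of a traversal is its travel time. In the cost version of the problem, it is instead a nonnegative random variable of finite mean, drawn together with the travel time. Let $c_a(t)$ be the expected cost, and let $p_a(t,s)$ be the probability that the next reading is $s$.

The *label* $\Lambda(P)\in\mathbb R^{\mathcal S}$ lists the expected cost of $P$ for each departure time. Conditioning on the first arc gives $\Lambda(o)=0$ and

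$$
\Lambda(aP)=F_a\Lambda(P),\qquad (F_ax)(t)=c_a(t)+\sum_{s\in\mathcal S}p_a(t,s)\,x(s). \tag{1}
$$

Vectors are compared componentwise. Put $\varepsilon=\min_{a,t}c_a(t)$; for travel times, $\varepsilon\ge1$. Since each $p_a(t,\cdot)$ is a probability distribution,

$$
x\le y\ \Longrightarrow\ F_ax\le F_ay, \tag{2}
$$

$$
\Lambda(P)(t)\ge\varepsilon|P|\quad\text{for all }P\text{ and }t. \tag{3}
$$

A path $Q$ *dominates* a path $P$ with the same origin if $\Lambda(Q)\le\Lambda(P)$ and $\Lambda(Q)\ne\Lambda(P)$. A path is *nondominated* if no path dominates it.

### 1.2 The EV Algorithm

Each node $i$ stores a set $\chi(i)$ of paths with their labels. Paths awaiting extension are held in a scan eligible (SE) list.

**Step 0: Initialization.** Put $o$ in $\chi(N)$ and in the SE list. All other sets $\chi(i)$ are empty.

**Step 1: Selection.** If the SE list is empty, go to Step 3. Otherwise remove any path $Q$ from it, and let $j$ be the origin of $Q$.

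**Step 2: Scan.** For each arc $a=(i,j)$, *offer* the path $aQ$, with label $F_a\Lambda(Q)$, to node $i$.

- If a member of $\chi(i)$ dominates $aQ$, reject it.
- If a member has the same label (a *tie*), either accept or reject it.
- Otherwise accept it.

An accepted path enters $\chi(i)$ and the SE list. The paths it dominates leave $\chi(i)$, and may also be dropped from the list. After all these arcs are treated, return to Step 1.

**Step 3: Stop.**

Say that a vector $x$ is *covered* at $i$ if some label stored at $i$ is $\le x$. An offer is rejected only if it is already covered, and a stored label is removed only in favor of a smaller one. Hence:

$$
\textit{A vector once offered to a node is covered there from then on.} \tag{4}
$$

**PROPOSITION 1 (main result).** *Let $\varepsilon>0$, as is always the case for travel times. For any scanning order and any treatment of ties, the EV algorithm stops. The labels then stored at each node $i$ are exactly the labels of the nondominated paths from $i$. For every $t\in\mathcal S$, some path in $\chi(i)$ has the least expected cost among all paths from $i$ departing at $t$.*

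*Proof.* Let $B$ be the largest component of the first label offered to node $i$. By (3) and (4), any later offer to $i$ with more than $B/\varepsilon$ arcs is dominated by a stored path, and is rejected. So only finitely many paths are accepted. Each is scanned at most once, by induction on its length, because $aQ$ is offered only when $Q$ is scanned. Thus the algorithm stops.

At that moment, *the label of every path is covered at its origin*. This is clear for $o$. Suppose that it holds for $P$, so that $\Lambda(Q)\le\Lambda(P)$ for a stored path $Q$ with the same origin. The list is empty, so $Q$ has been scanned, and every extension $aQ$ has been offered. By (2), $\Lambda(aQ)\le\Lambda(aP)$. By (4), $\Lambda(aP)$ is therefore covered, which completes the induction.

The assertions follow. For each $t$, the least $t$th component of a label stored at $i$ is least among all paths from $i$. A nondominated label is covered only by itself, so it is stored. Finally, if some path dominated a stored path $Q$, then the stored path covering it would also dominate $Q$, which Step 2 prevents. □

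## 2. LOWER BOUNDS AND TIME-ADAPTIVE ROUTES

THE ELB ALGORITHM keeps one label $\lambda_i\in(\mathbb R\cup\{\infty\})^{\mathcal S}$ at each node, together with arc pointers $\pi_i(t)$. Throughout this section, $\varepsilon=0$ is allowed.

**Step 0: Initialization.** Set $\lambda_N=0$ and all components of the other labels to $\infty$. Put $N$ in the SE list.

**Step 1: Selection.** If the SE list is empty, go to Step 3. Otherwise remove any node $j$ from it.

**Step 2: Scan.** For each arc $a=(i,j)$, offer $\eta=F_a\lambda_j$ to node $i$. For each $t$ with $\eta(t)<\lambda_i(t)$, set $\lambda_i(t)=\eta(t)$ and $\pi_i(t)=a$. If $\lambda_i$ changes, put $i$ in the list unless it is already there. After all these arcs are treated, return to Step 1.

**Step 3: Stop.**

The first offer to a node makes its whole label finite, so only finite labels are scanned. Labels only decrease, so (4) holds again. We now also use the fact that the clock advances, which follows from $\tau\ge1$:

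$$
p_a(t,s)=0\quad\text{for } s\le t<I,\qquad p_a(I,I)=1. \tag{5}
$$

**LEMMA 1.** *For each $t\in\mathcal S$ and each bound $B$, only finitely many numbers at most $B$ can occur as the $t$th component of a label in either algorithm.*

*Proof.* For $t=I,I-1,\dots,0$ in turn, let $G_t$ be the finite set consisting of all numbers $c_a(t)$ and all numbers $p_a(t,s)g$ with $s>t$ and $g\in G_s$. Consider the property that, for every $t$, $x(t)$ is a finite sum of members of $G_t$, with repetitions allowed. The zero vector has it. It is preserved by componentwise minima and, by (1) and (5), by each $F_a$. So every finite label has it. A finite set of nonnegative numbers has only finitely many such sums below any bound. □

**PROPOSITION 2.** *For any scanning order, the ELB algorithm stops. Its final labels satisfy $\lambda_i\le\Lambda(P)$ for every path $P$ from $i$.*

*Proof.* By Lemma 1, each component can decrease only finitely often. So there are finitely many insertions into the list, and the algorithm stops. Each node $j$ with a finite label was scanned after its last change, so (4) gives

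$$
\lambda_i\le F_a\lambda_j\quad\text{for every arc }a=(i,j). \tag{6}
$$

Since every node can reach $N$, all labels are finite and (6) holds for all arcs. If $\lambda_j\le\Lambda(P)$, then $\lambda_i\le\Lambda(aP)$ by (2) and (6). Induction from $\lambda_N=\Lambda(o)$ finishes the proof. □

A *strategy* chooses each arc on the basis of the trip so far, possibly at random, and reaches $N$ with probability one. The next proof uses the standard verification argument of dynamic programming (see BERTSEKAS and TSITSIKLIS, 1991).

**PROPOSITION 3.** *The final pointers lead to $N$ within $I+v-1$ arcs from every node and departure time. Following them from $(i,t)$ has expected cost $\lambda_i(t)$, and no strategy has a smaller expected cost.*

*Proof.* Let $a=\pi_i(t)=(i,j)$, and let $x$ be the label of $j$ when this pointer was last set. Then $\lambda_i(t)=(F_ax)(t)$ and $x\ge\lambda_j$. With (2) and (6), this gives

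$$
\lambda_i(t)=(F_a\lambda_j)(t). \tag{7}
$$

For $t=I$, (5) and (7) force $x(I)=\lambda_j(I)$. Thus $\lambda_j(I)$ received its final value before $\lambda_i(I)$ did, and the pointers at reading $I$ contain no cycle. The clock reads $I$ after at most $I$ arcs, and at most $v-1$ further arcs then lead to $N$.

Now follow any strategy from $(i,t)$. Let $X_k$, $T_k$ and $C_k$ be the node, the reading and the accumulated cost after $k$ arcs, all frozen once $N$ is reached. By (1) and (6), the quantity

$$
\mathrm E\,[\,C_k+\lambda_{X_k}(T_k)\,]
$$

is nondecreasing in $k$. By (7), it is constant when the pointers are followed. At $k=0$ it equals $\lambda_i(t)$. As $k\to\infty$, $C_k$ increases to the total cost, while the second term is bounded and is almost surely eventually zero. The quantity therefore tends to the expected cost of the strategy. □

For the operation count we use the usual division into passes (see AHUJA, MAGNANTI, and ORLIN, 1993). Let $K$ be the largest number of values of an arc travel time distribution.

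**PROPOSITION 4.** *With a first-in first-out list, and with the $c_a(t)$ given, the ELB algorithm takes $O((I+v)\,I\,mK)$ operations.*

*Proof.* Pass 1 is the scan of $N$. Pass $k+1$ scans the nodes that are in the list at the end of pass $k$. We claim that if the final pointers surely lead from $(i,t)$ to $N$ within $k$ arcs, then $\lambda_i(t)$ is final by the end of pass $k$. For $k=0$, Step 0 gives this.

For $k\ge1$ and $i\ne N$, let $a=\pi_i(t)=(i,j)$. By induction, every $\lambda_j(s)$ with $p_a(t,s)>0$ is final by the end of pass $k-1$. The last of these assignments leaves $j$ in the list, so $j$ is scanned after it and by the end of pass $k$. By (7), that scan offers $\lambda_i(t)$ its final value.

By Proposition 3, no label changes after pass $I+v-1$, so there are at most $I+v$ passes. Each pass treats each arc at most once, in $O(IK)$ operations. □

Since $m\le v^2$, this implies the bound $O(I^2v^3K)$ of MM. Lemma 1 also settles the EV algorithm when costs may vanish.

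**PROPOSITION 5.** *If ties are always rejected, the conclusions of Proposition 1 also hold when $\varepsilon=0$.*

*Proof.* Only the finiteness of the number of accepted paths used $\varepsilon>0$. Suppose that some node accepts labels $x_1,x_2,\dots$ without end. By (4) and the rejection of ties, $x_k\le x_l$ never holds for $k<l$. By Lemma 1, an infinite sequence of $t$th components either repeats a value infinitely often or tends to infinity. In both cases it has a nondecreasing subsequence. Passing to such a subsequence for each $t$ in turn, as in the lemma of DICKSON (1913), yields $x_k\le x_l$ with $k<l$, a contradiction. □

Some restriction on ties is necessary here. If all costs are zero and the graph has a cycle, then accepting every tie makes the algorithm run forever.

## 3. DISCUSSION OF THE RATIONALE FOR THE PROOFS

THE MAPS $F_a$ preserve the relation $\le$, but they do not preserve dominance. A strict advantage at one departure time disappears if the preceding arc cannot deliver the vehicle at that time. For this reason the principle of optimality in Proposition 1 of MM fails as stated (Appendix A). Their optimality proof also takes an unscanned subpath to be waiting in the list, although it may have been rejected or never generated.

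An induction over nondominated paths must deal with such missing subpaths. Marica, Thielen, and Wittmann (2026, Propositions 16 and 17), working with more general objectives, distinguish whether the subpath's label is present or dominated. They then prove separately that the stored labels are efficient in each round. The induction in Section 1 runs over *all* paths and asks only that they be covered. It has no cases, and dominance enters the optimality argument only in its last two sentences. Because (4) holds at every moment, it also gives termination without reference to the scanning order. The proof uses nothing about the network beyond finiteness and (1)–(3).

Termination of the ELB algorithm needs more. MM argue that infinitely many positive improvements would make a label negative, but the improvements could have a finite sum. Appendix A shows that this happens when travel times are positive but (5) fails. Lemma 1 supplies the missing step within their model.

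## 4. CONCLUSIONS

THE CORRECTNESS OF the EV algorithm rests on three facts. Offered vectors stay covered, extension by an arc preserves order, and long paths are expensive. The first two facts, with the advance of the clock, also give the correctness of the ELB algorithm. Cycles are allowed throughout, and later departures may overtake earlier ones. The worst-case growth of the sets $\chi(i)$ and the computational experiments of MM are not addressed here.

## APPENDIX A: TWO EXAMPLES

BOTH EXAMPLES HAVE $I=1$, and cost is travel time.

*A nondominated path that is never generated.* Let the arcs $(1,2)$, $(2,3)$ and $(3,N)$ always take 2 time units. Let $(2,N)$ take 3 units at reading 0 and 4 units at reading 1. The labels are as follows.

| Path | Label |
|---|---|
| 2–$N$ | $(3,4)$ |
| 2–3–$N$ | $(4,4)$ |
| 1–2–$N$ | $(6,6)$ |
| 1–2–3–$N$ | $(6,6)$ |

The path 1–2–3–$N$ is nondominated, although its subpath 2–3–$N$ is dominated. The first scan stores 2–$N$. In every scanning order, 2–3–$N$ is therefore rejected and 1–2–3–$N$ is never offered. Its label is attained by 1–2–$N$, as Proposition 1 requires.

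*Positive travel times alone do not make the ELB algorithm stop.* This example drops the assumption $\tau\ge1$. Let each of the arcs $(1,2)$ and $(2,1)$ take $1/2$ or $1$ with equal probability at reading 0, and $1$ at reading 1. Let $(1,N)$ take 100 at reading 0 and 1 at reading 1.

After $N$ is scanned, nodes 1 and 2 are scanned alternately, with $\lambda_1(1)=1$ and $\lambda_2(1)=2$. Each pair of scans replaces $y=\lambda_1(0)$ by $19/8+y/4$. Starting from 100, this value decreases toward $19/6$ and never reaches it.

## APPENDIX B: OPTIONAL PRUNING

FOOTNOTE 6 OF MM suggests also discarding a path once one of its *tails* (final subpaths, including the path itself) is known to be dominated. Such deletions can break (4), so a separate argument is given. It assumes the list order and the tie rule printed in Steps 1 and 2 of MM. Following Huang and Gao (2012), call a path *pure* if all its tails are nondominated.

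**PROPOSITION 6.** *Let $\varepsilon>0$, let ties be accepted, and let paths be scanned in order of acceptance. Suppose that paths with a dominated tail may be discarded at any time. Then the conclusions of Proposition 1 hold, and the output contains every pure path.*

*Proof.* Fix a path $P$. By (3), finitely many paths $Q$ with the same origin satisfy $\Lambda(Q)\le\Lambda(P)$. For each of them, list the sums of the components of the labels of its tails, longest tail first. Choose $Q$ with the lexicographically least list. If a tail of $Q$ were dominated, replacing it by a dominating path would lower its entry and, by (2), raise no earlier entry. The new path would still have label at most $\Lambda(P)$, contradicting the choice of $Q$. So every path is matched or dominated by a pure path.

By (3), a sufficiently long path is dominated by any fixed path with the same origin. Hence there are finitely many nondominated paths.

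A pure path is never rejected or discarded, its tails are pure, and every entry of the list is reached after finitely many scans. By induction on length, there is a moment from which all pure paths are stored. From then on, each dominated path is dominated by a stored one, so it can be neither held nor accepted. Only finitely many further paths are accepted, and the algorithm stops. Its output is nondominated and includes the pure paths, which cover all labels. □

The implementation suggested by MM lets a path re-enter the list once to pass on the news of its deletion, which at most doubles the number of list entries. In any network where their principle of optimality does hold, all nondominated paths are pure, and Proposition 6 returns every one of them.
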